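# The Price of Delay on Every Loss Sequence in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits in which feedback arrives up to $d$ rounds late. Delay adds about $d$ to the regret on i.i.d. losses and about $\sqrt{dT}$ in the worst case. We give one algorithm with a regret bound for every individual loss sequence. Up to logarithmic factors and an additive $K+d$, the bound has two terms. The first does not involve the delay and extends the sum of inverse gaps to arbitrary sequences. The second is the price of delay: the square root of the variation between consecutive delay windows, counted only until the best arm has separated from the others. The stochastic and adversarial rates follow as special cases, up to logarithmic factors. If the mean losses drift with path length $P$, the regret is $\widetilde O(\sqrt{KT}+\min\{d\sqrt{1+P},\sqrt{dT}\})$, which is minimax optimal. On adversarial sequences whose separation grows like $t^\alpha$ with $\alpha>1/2$, the price of delay is polylogarithmic in $T$. We prove lower bounds for both terms at every rate of separation.

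## 1 Introduction

A learner with delayed feedback has to act on outdated information, and the cost of doing so depends on the environment. On i.i.d. losses, a delay of $d$ rounds adds a term that does not grow with the horizon $T$ (Joulani et al., 2013). On adversarial losses, the minimax regret is of order $\sqrt{KT}+\sqrt{dT\log K}$ (Cesa-Bianchi et al., 2019; Zimmert & Seldin, 2020).

Best-of-both-worlds algorithms nearly attain both rates without being told which case holds. However, if the best arm changes even once, only their adversarial guarantee applies. For $d=\sqrt T$ and fixed $K$, the guarantee then jumps from $\sqrt T$ to $T^{3/4}$. We ask which properties of the losses make delay costly, and whether one algorithm can pay only for those.

Formally, in round $t=1,\dots,T$ the learner picks $I_t\in[K]$ and incurs the loss $\ell_t(I_t)\in[0,1]$. It observes this loss at the end of round $t+d_t$. The delays satisfy $d_t\le d$ for a known integer $d\ge1$. We assume $K\ge2$ and $T\ge K+2d$. The losses are fixed in advance, and the regret against arm $j$ is
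$$\mathcal R_T(j)=\mathbb E\Big[\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(j)\big)\Big].$$
For random losses, the expectation is also over the losses.

Our bound uses two statistics of the sequence. The **separation** of arm $i$ from arm $j$ is the largest distance between their cumulative losses so far:
$$G_t(i)=\max_{0\le s\le t}\Big|\sum_{r\le s}\big(\ell_r(i)-\ell_r(j)\big)\Big| .$$
For the second statistic, divide the rounds into $B=\lfloor T/d\rfloor$ blocks of length $d$. Let $z_b$ be the sum of the loss vectors in block $b$, with $z_0=0$. Write $\operatorname{osc}(x)=\max_ix(i)-\min_ix(i)$. The **variation** up to block $b$ is
$$V_b=1+\sum_{a=1}^b v_a,\qquad v_a=\operatorname{osc}(z_a-z_{a-1})^2\le4d^2 .$$
Losses are summed before they are squared, so independent noise contributes only $\widetilde O(d)$ to each $v_a$.

Let $C_0$ be an absolute constant, fixed in Section 3.2. Let $b^\star$ be the last $b\in\{0,\dots,B\}$ with $\min_{i\ne j}G_{bd}(i)\le C_0\log^3(T)\sqrt{V_b}$. After block $b^\star$ we say that arm $j$ has separated. Define
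$$\mathcal H_j=\inf_{x>0}\Big\{x+\sum_{t=1}^T\sum_{i\ne j}\frac1{x+G_t(i)}\Big\},\qquad \mathcal D_j=\sqrt{V_{b^\star}} .$$

Our main contribution is an algorithm, Forecasting Nested FTRL, which guarantees for every loss sequence and every arm $j$ that
$$\mathcal R_T(j)=\widetilde O\big(\mathcal H_j+\mathcal D_j+K+d\big).\tag{1}$$
The term $\mathcal H_j$ does not depend on the delay. Beyond the additive $d$, delay is therefore costly only when the losses change from one delay window to the next before arm $j$ has separated. Table 1 lists some consequences.

**Table 1:** Regret with constant delay $d$, omitting logarithmic factors. Here $H=\sum_{i\neq j}1/\Delta(i)$, and $\bar\Delta$ is the average gap. The last three settings are defined in Corollary 2.

| Losses | Previous guarantee | This work |
|---|---|---|
| Arbitrary | $\sqrt{KT}+\sqrt{dT}$ | $\sqrt{KT}+\sqrt{dT}$ |
| I.i.d. with gaps $\Delta(i)$ | $H+d\bar\Delta$ | $H+d$ |
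| Means with path length $P$ | $\sqrt{KT}+\sqrt{dT}$ | $\sqrt{KT}+d\sqrt{1+P}$ |
| The same, with long-run gaps | $\sqrt{KT}+\sqrt{dT}$ | $H+\sqrt{\tau H}+d\sqrt{1+P}$ |
| Arbitrary, with separation $t^\alpha$ | $\sqrt{KT}+\sqrt{dT}$ | $KT^{1-\alpha}+d^{\alpha/(2\alpha-1)}$ |

The closest work is Anonymous (2026), which is our starting point. Its Follow-the-Regularized-Leader (FTRL) algorithm tunes a learning rate by the observed drift between the played iterate and a clairvoyant one. It obtains $O(H\log T+d\sqrt K)$ on i.i.d. losses and $O(\sqrt{KT}+\sqrt{D\log K}+d\sqrt K)$ in general, where $D=\sum_td_t$. Masoudian et al. (2022; 2024) gave earlier best-of-both-worlds algorithms, and Schlisselberg et al. (2025) obtained the i.i.d. entry of Table 1. In the two classical settings our logarithmic factors are larger than in these works, and our adversarial bound has $dT$ in place of $D$. Our improvements are polynomial and concern the sequences in between.

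The main difficulty is that tracking the drift does not remove it. We add three ingredients.

1. We forecast the missing losses from the last observed block. The forecast is very noisy under bandit feedback, but its noise can be charged entirely to $\mathcal H_j$.
2. We regularize each arm in proportion to the largest estimated deficit it has ever had. A nested entropy makes this almost free.
3. A strongly regularized arm can regain probability only while the learner gains on every arm. We lock in part of that gain, and it pays for all the variation after block $b^\star$.

Section 2 presents the algorithm and the main result. Section 3 contains the analysis, Section 4 the lower bounds, and Section 5 open questions.

**Further Related Work.** Forecasts in FTRL go back to Rakhlin & Sridharan (2013). With full information or gradient feedback, Flaspohler et al. (2021) and Hsieh et al. (2022) use them to offset delay, and Esposito et al. (2026) do so in games. Without delay, path-length bounds for bandits are given by Wei & Luo (2018), Bubeck et al. (2019b) and Zhang (2026). György & Joulani (2021) give delayed bandit bounds that adapt to the size of the losses.

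Logarithmic regret beyond i.i.d. losses is known, without delay, under a linearly growing lead (Seldin & Slivkins, 2014; Pogodin & Lattimore, 2019) or a self-bounding constraint (Zimmert & Seldin, 2021). Separation may instead grow sublinearly, and the lead that produced it may be lost or reversed.

We borrow several tools. Our learning rate follows AdaHedge (De Rooij et al., 2014) and Anonymous (2026). Arm-specific entropy weights appear in Bubeck et al. (2019a), and nested entropies in Martin et al. (2022). Ito et al. (2022) raise the regularization when the iterate has low entropy. Trading regret between arms is studied by Kapralov & Panigrahy (2011) and Lattimore (2015). Our lock-in step is related to the negative regret terms of Agarwal et al. (2017).

**Notation.** We write $\lceil x\rceil_2$ for the smallest power of two that is at least $x$. Minima over $q$ range over the probability simplex. The letter $C$ denotes an absolute constant that may change between occurrences, and $\widetilde O$ hides powers of $\log T$.

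## 2 Algorithm

Each arm has a *temperature* $w(i)>0$. Let $\operatorname{Ent}_{w,u}(q)$ be the Shannon entropy of $q$ after all arms with $w(i)\le u$ are merged into one outcome. Our regularizer is
$$R_{w,\beta}(q)=-\int_0^\infty\operatorname{Ent}_{w,u}(q)\,du-\beta\langle w,q\rangle .$$
We write $F_{w,\beta}(q,L)=\langle q,L\rangle+R_{w,\beta}(q)$. Its minimum over $q$ is $\Phi_{w,\beta}(L)$, and the minimizer is $q_{w,\beta}(L)$. The minimizer has a closed form (Appendix A.1). A subscript $b$ on $F$ or $\Phi$ stands for $(w_b,\beta_b)$.

> **Algorithm 1: Forecasting Nested FTRL**
>
> **Input:** $K$, $T$, $d$.
>
> Set $\Lambda=6\log T$, $\theta=2\Lambda d+2\Lambda^2K$, $\beta_1=2\Lambda$ and $r=0$. Set $\widehat z_a=L_a=0$ and $A_a=0$ for $a\le0$.
>
> **For** $b=1,\dots,B$:
>
> 1. Set $\lambda_b=\lceil\theta+A_{b-2}/\Lambda\rceil_2$ and $M_b(i)=\max_{a\le b-2}\big(L_a(i)-\min_kL_a(k)\big)$.
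> 2. Set $w_b(i)=\big\lceil\max\{\lambda_b,\ \min\{T,M_b(i)/(6\Lambda)\}\}\big\rceil_2$.
> 3. Set $\eta_b(i)=1/\max\{w_b(i),\min_{k\ne i}w_b(k)\}$ and $\Gamma_b=\sum_i\eta_b(i)$.
> 4. Forecast $X_b=L_{b-2}+2\widehat z_{b-2}$ and compute $q_b=q_{w_b,\beta_b}(X_b)$.
> 5. In each round of block $b$, draw $I_t$ independently from $p_b=(1-\Lambda^2\Gamma_b)q_b+\Lambda^2\eta_b$.
> 6. If $\langle w_b,q_b\rangle\ge2r$, call $b$ a *record*, and set $r=\langle w_b,q_b\rangle$ and $\beta_{b+1}=\beta_b-1/\Lambda$. Otherwise set $\beta_{b+1}=\beta_b$.
>
> **When the feedback of block $b$ is complete**, which happens before block $b+2$ starts, compute
> $$\widehat z_b(i)=\sum_{t\in\text{block }b}\frac{\ell_t(i)\mathbf 1\{I_t=i\}}{p_b(i)},\qquad L_b=L_{b-1}+\widehat z_b,$$
> $$D_b=F_b(q_b,L_b)-\Phi_b(L_b),\qquad A_b=A_{b-1}+\min\{D_b,2d\}+d\Lambda^2\Gamma_b .$$
> Play arbitrarily after round $Bd$.

The vector $X_b$ predicts $L_b$ by assuming that the two unseen blocks repeat the last observed one. The *drift* $D_b\ge0$ measures how much worse $q_b$ is than the clairvoyant iterate that knows $L_b$. The base temperature $\lambda_b$ follows the accumulated cost of drift and exploration. Since $\Lambda^2\Gamma_b\le\Lambda^2K/\theta\le1/2$, the vector $p_b$ is a distribution and $q_b\le2p_b$.

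**Theorem 1 (Main Result).** *For every loss sequence, all delays bounded by $d$, and every arm $j$, Algorithm 1 guarantees*
$$\mathcal R_T(j)\le C\Big(\mathcal H_j\log^4T+\mathcal D_j\sqrt{\log T}+d\log^2T+K\log^3T\Big).$$

The adversarial rate follows from $\mathcal H_j\le2\sqrt{KT}$ and $V_B\le1+4dT$. Random losses are handled by conditioning on their realization.

**Corollary 2.** *Algorithm 1 has all of the following guarantees.*

*(a) Suppose the $\ell_t$ are independent with means $\mu_t$, and let $P=\sum_{t<T}\operatorname{osc}(\mu_{t+1}-\mu_t)$. Then for every $j$,*
$$\mathcal R_T(j)=\widetilde O\Big(\sqrt{KT}+\min\big\{d\sqrt{1+P},\sqrt{dT}\big\}\Big).$$

*(b) Suppose also that $\sum_{s\le t}(\mu_s(i)-\mu_s(j))\ge\Delta(i)t-\tau$ for all $t$ and $i\ne j$, where $\Delta(i)\in(0,1]$ and $\tau\ge0$. With $\Delta=\min_{i\ne j}\Delta(i)$,*
$$\mathcal R_T(j)=\widetilde O\Big(H+\sqrt{\tau H}+\min\Big\{d\sqrt{1+P},\ \frac d\Delta+\sqrt{\frac{\tau d}{\Delta}}\Big\}\Big).$$

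*(c) Fix $\alpha\in(1/2,1]$. On any loss sequence with $G_t(i)\ge t^\alpha/4$ for all $t$ and $i\ne j$,*
$$\mathcal R_T(j)=\widetilde O\big(KT^{1-\alpha}+d^{\alpha/(2\alpha-1)}\big).$$

For example, if the means change $S$ times, delay costs $\widetilde O(d\sqrt{1+S})$. The case $P=\tau=0$ of (b) gives $\widetilde O(H+d)$. It covers i.i.d. losses, and also means that move arbitrarily while their differences stay fixed.

## 3 Analysis

We first prove a regret decomposition with two negative terms and a bound on the drift. We then combine them to prove Theorem 1, and finally derive Corollary 2.

If $\theta>T/2$, then $\mathcal R_T(j)\le2\theta$ and Theorem 1 is immediate. We therefore assume $\theta\le T/2$, which forces $T>10^4$ and $\Lambda>55$. We define $\lambda_{B+1}$, $w_{B+1}$ and $X_{B+1}$ by the formulas of Algorithm 1. The following facts are used throughout.

- Each increment of $A_b$ lies in $[0,3d]$. Hence $\theta\le\lambda_b\le w_b(i)<2T$.
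- The sequences $\lambda_b$ and $w_b(i)$ are nondecreasing, and $\eta_b(i)$ is nonincreasing.
- There are at most $1+\log_2T\le\Lambda$ records, so $\beta_b\in[\Lambda,2\Lambda]$.
- The largest entry of $\eta_b$ occurs at least twice, so $\Gamma_b\le2\sum_{i\ne j}1/w_b(i)$.

### 3.1 Regret Decomposition and Stability

Fix the loss sequence and the arm $j$. We measure the estimation noise of block $b$ by
$$N_b=\sum_i\eta_b(i)\,p_b(i)\big(\widehat z_b(i)-z_b(i)\big)^2 .$$
The next lemma contains all the concentration arguments needed for Theorem 1.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $1\le b\le B$,*
$$\eta_b(i)\,\widehat z_b(i)\le2/\Lambda\quad\text{for all }i,\tag{2}$$
$$\sum_{a=b}^BN_a\le2d\sum_{a=b}^B\Gamma_a+d\Lambda,\tag{3}$$
$$\max\{w_b(i),w_b(j)\}\ge G_{bd}(i)/(60\Lambda^2)\quad\text{for all }i\ne j.\tag{4}$$

Inequality (4) does not require accurate estimates, and the exploration is too sparse to guarantee them. It holds because the estimation noise is unlikely to cancel a large movement of the true losses along its whole length.

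Define
$$Y=\sum_{b=1}^B\big(\langle q_b,\widehat z_b\rangle+d\Lambda^2\Gamma_b\big)-L_B(j).$$
The estimates are unbiased and $\langle p_b,z_b\rangle\le\langle q_b,z_b\rangle+d\Lambda^2\Gamma_b$, so $\mathcal R_T(j)\le\mathbb E[Y]+d$. Also $\langle q_b,\widehat z_b\rangle\le2\langle p_b,\widehat z_b\rangle\le2d$, so $Y\le3T$ always. It therefore suffices to bound $Y$ on $\mathcal E$.

**Lemma 4 (Main Regret Decomposition).** *Let $A=A_B$ and $m=\max_{b\le B}\langle w_b,q_b\rangle$. On $\mathcal E$,*
$$Y\le7A+7\Lambda\theta-\underbrace{\Lambda\,w_{B+1}(j)}_{\text{(I)}}-\underbrace{m/(300\Lambda)}_{\text{(II)}} .$$

Term (I) covers the case in which (4) holds only because $j$ itself has a high temperature. Term (II) is the gain locked in at records.

**Lemma 5.** *Let $s_b=\sum_{i\ne j}q_b(i)/w_b(i)$. On $\mathcal E$, if $3\le b\le B$ and $\lambda_b=\lambda_{b-2}$, then*
$$D_b\le C\,(N_{b-2}+N_{b-1}+N_b)+C\,(v_{b-1}+v_b)\,s_b .$$

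The proofs of these three lemmas are deferred to Appendices A.2 and A.3.

### 3.2 Individual Sequences (Proof of Theorem 1)

We work on $\mathcal E$. If $Y\le7\Lambda\theta$, we are done. Otherwise Lemma 4 gives
$$w_{B+1}(j)<7A/\Lambda\qquad\text{and}\qquad m<2100\,\Lambda A .\tag{5}$$
Since $Y\le7A+7\Lambda\theta$, it remains to bound $A$.

Let $J=\{b\in[B]:\lambda_b\ge A/(2\Lambda)\}$, which is a final segment of $[B]$. If $b-2\notin J$, then $A_{b-4}\le A/2$. Such blocks therefore contribute at most $A/2+12d$ to $A$ in total. Because $\lambda_b$ is a nondecreasing power of two, at most $2\log_2(2T)\le\Lambda$ blocks have $\lambda_b\ne\lambda_{b-2}$. These contribute at most $3d\Lambda$. Applying Lemma 5 and (3) to the remaining blocks gives
$$\frac A2\le Cd\Lambda+C\Lambda^2d\sum_{b\in J}\Gamma_b+C\sum_{b\in J}(v_{b-1}+v_b)s_b,\tag{6}$$
where $v_0=0$.

Let $b\in J$ and $i\ne j$. By (5), $w_b(i)\ge A/(2\Lambda)\ge w_b(j)/14$. Together with (4), this yields
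$$w_b(i)\ge\frac{\Lambda A+G_{bd}(i)}{842\,\Lambda^2}.\tag{7}$$
Write $f(x)=\sum_t\sum_{i\ne j}1/(x+G_t(i))$. Since $G_t(i)$ is nondecreasing in $t$, (7) implies
$$d\sum_{b\in J}\Gamma_b\le C\Lambda^2f(\Lambda A).$$

We split the last sum in (6) at $b^\star$. For $b\in J$ we have $s_b\le1/\lambda_b\le2\Lambda/A$, so the terms with $b\le b^\star$ add up to at most $4\Lambda\mathcal D_j^2/A$. For $b\in J$ with $b>b^\star$, we use (5), (7) and the definition of $b^\star$:
$$s_b\le\frac{m}{\min_{i\ne j}w_b(i)^2}\le\frac{C\Lambda^5A}{\min_{i\ne j}G_{bd}(i)^2}\le\frac{CA}{C_0^2\,\Lambda V_b}.$$
Moreover, $\sum_b(v_{b-1}+v_b)/V_b\le2\log V_B\le\Lambda$. The terms with $b>b^\star$ thus contribute at most $CA/C_0^2$ to (6), where $C$ does not depend on $C_0$. We fix $C_0$ so that this is at most $A/4$. Then (6) becomes
$$A\le Cd\Lambda+C\Lambda^4f(\Lambda A)+C\Lambda\mathcal D_j^2/A .$$
For any $x>0$, either $A\le x/\Lambda$ or $f(\Lambda A)\le f(x)$. Solving the quadratic inequality in the second case, we obtain in both cases
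$$A\le x/\Lambda+C\Lambda^4f(x)+C\sqrt\Lambda\,\mathcal D_j+Cd\Lambda .$$
Taking the infimum over $x$ and substituting $\theta$ completes the proof. $\square$

### 3.3 Drifting and Separating Losses (Proof of Corollary 2)

For (a) and (b), Hoeffding's inequality shows that with probability at least $1-2T^{-3}$,
$$\Big|\sum_{t\in I}(\ell_t(i)-\mu_t(i))\Big|\le\sqrt{3|I|\log T}\quad\text{for all arms }i\text{ and intervals }I.$$
The complementary event adds at most 1 to the regret. We apply Theorem 1 to each realization in this event.

Let $\bar z_b=\mathbb E[z_b]$. Then
$$\sum_{b\ge2}\operatorname{osc}(\bar z_b-\bar z_{b-1})\le\sum_{t>d}\operatorname{osc}(\mu_t-\mu_{t-d})\le dP,$$
and each term on the left is at most $2d$. Adding the first block and the noise gives
$$V_b\le C\big(d^2(1+P)+bd\log T\big).\tag{8}$$
We also always have $V_b\le1+4bd^2$. Together with $\mathcal H_j\le2\sqrt{KT}$, these bounds prove (a).

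For (b), the AM–GM inequality gives
$$G_t(i)\ge\Delta(i)t-\tau-2\sqrt{3t\log T}\ge\frac{\Delta(i)t}2-\tau-\frac{6\log T}{\Delta(i)} .$$
Hence $G_t(i)\ge\Delta(i)t/4$ for $t\ge n_i=4\tau/\Delta(i)+24\log(T)/\Delta(i)^2$. It follows that
$$\mathcal H_j\le2\Big(\sum_{i\ne j}n_i\Big)^{1/2}+4H(1+\log T)=\widetilde O\big(H+\sqrt{\tau H}\big).$$
The definition of $b^\star$ gives $b^\star d\le\max_in_i+\widetilde O(\mathcal D_j/\Delta)$. We substitute this into the two bounds on $V_{b^\star}=\mathcal D_j^2$ and solve for $\mathcal D_j$:
$$\mathcal D_j=\widetilde O\Big(d\sqrt{1+P}+\frac1\Delta+\sqrt{\frac\tau\Delta}\Big)\qquad\text{and}\qquad\mathcal D_j=\widetilde O\Big(\frac d\Delta+\sqrt{\frac{\tau d}\Delta}\Big).$$
Since $K\le H+1$, this proves (b).

For (c), letting $x\to0$ gives $\mathcal H_j\le4KT^{1-\alpha}(1+\log T)$. The time $t=b^\star d$ satisfies $t^\alpha=\widetilde O(\sqrt{1+4dt})$, so $t=\widetilde O(d^{1/(2\alpha-1)})$. Therefore $\mathcal D_j\le\sqrt{1+4dt}=\widetilde O(d^{\alpha/(2\alpha-1)})$. $\square$

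## 4 Lower Bounds

We now show that both main terms of (1) are needed at every rate of separation. A *profile* is an array $g_t(k)$, for $0\le t\le T$ and $1\le k<K$, that is nondecreasing in $k$ and satisfies $g_0(k)=0$ and $g_{t+1}(k)-g_t(k)\in\{0,1/4\}$. A loss sequence and an arm $j$ *follow* $g$ if, for all $t$ and $k$, the $k$-th smallest of the values $G_t(i)$, $i\ne j$, is at least $g_t(k)$.

**Theorem 6.** *Let all delays equal $d$. Fix a profile $g$, a round $t\le T$, and any algorithm.*

*(a) Let $n\ge1$ be an integer with $2nd\le t$ and $g_t(1)\le d\sqrt n/25$. There are a loss sequence with at most $n+1$ change points and an arm $j$ that follow $g$ and have $\mathcal R_T(j)\ge d\sqrt n/16$.*

*(b) Let $k<K$, and let $u$ be an integer with $\max\{2g_t(k),\sqrt t\}\le u\le t/100$. At least one of the following holds.*

- *Some loss sequence and arm $j$ that follow $g$ have $\mathcal R_T(j)\ge kt/(20000\,u)$.*
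- *The algorithm has regret at least $u$ against an arm, in an environment where Algorithm 1 has regret $\widetilde O(\sqrt{kt}+\sqrt{Ku}+K+d)$ against that arm.*

The proof is deferred to Appendix A.4. The theorem has three consequences.

**The price of delay.** The sequence in (a) has $V_B=O(nd^2)$. Variation that occurs while the profile is still below its square root must therefore be paid for. This matches $\mathcal D_j$, up to constants and the factor $\log^3T$ in the definition of $b^\star$.

**Drifting means.** For $P\ge4$, apply (a) with $g=0$, $t=T$ and $n=\min\{\lfloor P/2\rfloor-1,\lfloor T/(2d)\rfloor\}$. For $P<4$, give a uniformly random arm loss 0 and the others loss 1, which forces regret $d/2$. Every algorithm also has regret $\Omega(\sqrt{KT})$ on some i.i.d. instance (Auer et al., 2002). Thus the minimax regret over independent losses whose means have path length at most $P$ is
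$$\widetilde\Theta\Big(\sqrt{KT}+\min\big\{d\sqrt{1+P},\sqrt{dT}\big\}\Big),$$
and Algorithm 1 attains it without knowing $P$.

**The delay-free term.** Let $h=\max_{t\ge1,k}kt/(g_t(k)+\sqrt{kt})$. Then $kt\le2hg_t(k)+h^2$, so $1/(h+g_t(k))\le2h/(kt)$. Taking $x=h$ shows that $\mathcal H_j=O(h\log^2T)$ whenever $g$ is followed.

Now let $\gamma\ge2$ and suppose $h\ge300\gamma(K+d)$. Apply (b) at the maximizing pair $(t,k)$ with $u=\lceil\gamma(g_t(k)+\sqrt{kt})\rceil$. Any algorithm either has regret $\Omega(h/\gamma)$ on the profile, or exceeds the guarantee of Algorithm 1 by a factor $\widetilde\Omega(\sqrt\gamma)$ elsewhere.

## 5 Conclusion and Future Work

We gave a regret bound for delayed bandits that holds on each loss sequence and separates the cost of bandit feedback from the cost of delay. The first cost is governed by how fast the best arm separates. The second is governed by how much the losses vary across delay windows before that happens.

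Several questions remain. On i.i.d. losses our bound has a factor $\log^5T$ where $\log T$ is optimal, and our constants are large. The algorithm needs $T$ and $d$, and it does not benefit when most delays are much shorter than $d$. Finally, the proof of (4) uses that the losses are fixed in advance, so adaptive adversaries require another argument.

## A Deferred Proofs and Technical Results

### A.1 Stability

**Lemma 7.** *Let $w\in[2,2T]^K$ and define $\eta$ from $w$ as in step 3. Let $q=q_{w,\beta}(L)$ and $y=L-\beta w$.*

*(i) For $i\ne k$, we have $\log q(i)\le(y(k)-y(i))/\max\{w(i),w(k)\}$.*

*(ii) For $x\in\mathbb R^K$ and $q'=q_{w,\beta}(L+x)$, we have $|\log q'(i)-\log q(i)|\le\Lambda\max_k\eta(k)|x(k)|$ for all $i$.*

*(iii) For every distribution $q'$,*
$$F_{w,\beta}(q',L)-\Phi_{w,\beta}(L)\ge\sum_i\frac{(q'(i)-q(i))^2}{2\eta(i)\max\{q(i),q'(i)\}} .$$

*Proof.* In this proof we write arms as subscripts and sort them so that $w_1\le\dots\le w_K$. Then $\eta_1=1/w_2$ and $\eta_k=1/w_k$ for $k\ge2$. Set $\eta_{K+1}=0$.

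For any distribution $q$, let $Q_k=q_1+\dots+q_k$. With $\phi(a)=a\log a+(1-a)\log(1-a)$,
$$-\int_0^\infty\operatorname{Ent}_{w,u}(q)\,du=\sum_{i=1}^Kw_iq_i\log q_i+\sum_{k=1}^{K-1}(w_{k+1}-w_k)Q_k\log Q_k=\sum_{k=2}^Kw_kQ_k\,\phi\Big(\frac{q_k}{Q_k}\Big).\tag{9}$$
The ratios $a_k=q_k/Q_k$ range freely over $[0,1]$. By (9), the objective equals $Z_K$, where $Z_1=y_1$ and $Z_k=a_ky_k+(1-a_k)Z_{k-1}+w_k\phi(a_k)$. Minimizing over $a_2,\dots,a_K$ in turn gives the optimal values
$$U_1=y_1,\qquad U_k=-w_k\log\big(e^{-U_{k-1}/w_k}+e^{-y_k/w_k}\big).$$
They are attained at $a_k=e^{(U_k-y_k)/w_k}$, for which $1-a_k=e^{(U_k-U_{k-1})/w_k}$. Hence the minimizer satisfies
$$\log q_i=\eta_i(U_i-y_i)+\sum_{l>i}\eta_l(U_l-U_{l-1})=-\eta_iy_i+\sum_{l\ge i}(\eta_l-\eta_{l+1})U_l .\tag{10}$$

For (i), let $n=\max\{i,k\}\ge2$. Every term in the middle expression of (10) is nonpositive. Drop those with $l>n$ and replace the remaining coefficients by $\eta_n=1/w_n$. This gives $\log q_i\le\eta_n(U_n-y_i)\le\eta_n(y_k-y_i)$.

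For (ii), let $\delta=\max_k\eta_k|x_k|$. Adding $x$ to $y$ changes $U_l$ by at most $\max_{k\le l}|x_k|\le\delta/\eta_l$. By (10), $\log q_i$ changes by at most
$$\delta+\delta\sum_{l=1}^K\Big(1-\frac{\eta_{l+1}}{\eta_l}\Big)\le\delta\Big(2+\log\frac{\eta_1}{\eta_K}\Big)\le\Lambda\delta .$$

For (iii), the minimizer is interior, so the left side is the Bregman divergence of $R_{w,\beta}$ from $q$ to $q'$. Since $Q_1=q_1$, the middle expression of (9) is $\sum_i\eta_i^{-1}q_i\log q_i$ plus a convex function. Taylor's theorem for $a\mapsto a\log a$ finishes the proof. $\square$

The next lemma shows that raising a temperature because of a large deficit has a negligible effect. Let $w'_b$ be defined like $w_{b+1}$, but with $\lambda_b$ in place of $\lambda_{b+1}$. Then $w_b\le w'_b$ and $w_{b+1}(i)=\max\{w'_b(i),\lambda_{b+1}\}$.

**Lemma 8.** *Let $b\le B$, $\beta=\beta_{b+1}$ and $X\in\{L_b,X_{b+1}\}$. If (2) holds for all blocks, then*
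$$\Phi_{w_b,\beta}(X)\le\Phi_{w'_b,\beta}(X)+\frac1{4T^2}\qquad\text{and}\qquad\|q_{w'_b,\beta}(X)-q_{w_b,\beta}(X)\|_\infty\le\frac1{2T}.$$

*Proof.* Write $w=w_b$, $w'=w'_b$ and $q'=q_{w',\beta}(X)$. Call arm $i$ *promoted* if $w'(i)>w(i)$.

For a promoted arm, $w'(i)/2\ge w(i)\ge\lambda_b$, so step 2 implies $M_{b+1}(i)>3\Lambda w'(i)$. Also $M_{b+1}(i)>M_b(i)$, so this maximum is attained at $L_{b-1}$. Let $k$ minimize $L_{b-1}(k)$, and put $y=L_{b-1}-\beta w'$. Since $\beta\in[\Lambda,2\Lambda]$,
$$y(i)-y(k)\ge\Lambda w'(i)+\Lambda w'(k).$$
By Lemma 7(i), $q_{w',\beta}(L_{b-1})$ gives arm $i$ probability at most $e^{-\Lambda}$. The difference $X-L_{b-1}$ is $\widehat z_b$ or $2\widehat z_{b-1}$. Hence (2) and Lemma 7(ii) give $q'(i)\le e^{4-\Lambda}$.

For each $u$, passing from $w$ to $w'$ only splits promoted arms off the merged outcome. Splitting off arm $i$ increases the entropy of a distribution $q$ by an amount in $[0,\,q(i)\log(e/q(i))]$. Both entropies vanish for $u\ge2T$. Consequently $R_{w',\beta}\le R_{w,\beta}$ everywhere, and
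$$R_{w,\beta}(q')-R_{w',\beta}(q')\le2T\sum_{i\text{ promoted}}q'(i)\Big(\beta+\log\frac e{q'(i)}\Big)\le6KT\Lambda e^{4-\Lambda}\le\frac1{4T^2}.$$
The last step uses $K\Lambda\le T$, $e^{-\Lambda}=T^{-6}$ and $T>10^4$. Therefore
$$\Phi_{w,\beta}(X)\le F_{w,\beta}(q',X)\le\Phi_{w',\beta}(X)+\frac1{4T^2}\le\Phi_{w,\beta}(X)+\frac1{4T^2}.$$
This proves the first claim. The second follows from Lemma 7(iii), because $2\eta(i)\le1$. $\square$

### A.2 Regret Decomposition and Drift

*Proof of Lemma 4.* By the definition of $D_b$,
$$\langle q_b,\widehat z_b\rangle=F_b(q_b,L_b)-F_b(q_b,L_{b-1})\le D_b+\Phi_b(L_b)-\Phi_b(L_{b-1}).$$
We may replace $D_b$ by $\min\{D_b,2d\}$, since the left side is at most $2d$ and $\Phi_b$ is nondecreasing. Summing over $b$ gives
$$Y\le A+\big[\Phi_{B+1}(L_B)-L_B(j)\big]-\Phi_1(0)+\sum_{b=1}^B\big[\Phi_b(L_b)-\Phi_{b+1}(L_b)\big].$$
Evaluating the objective at the point mass on $j$ shows that the first bracket is at most $-\Lambda w_{B+1}(j)$. Also $-\Phi_1(0)=\lambda_1(\log K+\beta_1)\le3\Lambda\lambda_1$. For the last sum, we pass from $\Phi_b$ to $\Phi_{b+1}$ in three steps.

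*Changing $\beta_b$ to $\beta_{b+1}$.* This matters only at a record, where it adds $\langle w_b,q\rangle/\Lambda$ to the objective. The minimum increases by at least $\langle w_b,q'\rangle/\Lambda$, where $q'=q_{w_b,\beta_b}(L_b+w_b/\Lambda)$. Since $L_b-X_b=\widehat z_b+\widehat z_{b-1}-2\widehat z_{b-2}$, inequality (2) gives
$$\eta_b(i)\,|L_b(i)-X_b(i)|\le4/\Lambda\quad\text{for all }i.\tag{11}$$
Also $\eta_b(i)w_b(i)\le1$. Lemma 7(ii) then yields $q'\ge e^{-5}q_b$, so the minimum increases by at least $e^{-5}\langle w_b,q_b\rangle/\Lambda$. At the last record $\langle w_b,q_b\rangle\ge m/2$, and the increase is at least $m/(300\Lambda)$.

*Changing $w_b$ to $w'_b$.* By Lemma 8, the minimum decreases by at most $1/(4T^2)$.

*Changing $w'_b$ to $w_{b+1}$.* The merged sets differ only for $u\in[\lambda_b,\lambda_{b+1})$, and each temperature grows by at most $\lambda_{b+1}-\lambda_b$. The minimum therefore decreases by at most $(\log K+2\Lambda)(\lambda_{b+1}-\lambda_b)\le3\Lambda(\lambda_{b+1}-\lambda_b)$.

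Altogether,
$$Y\le A+3\Lambda\lambda_{B+1}+1-\Lambda w_{B+1}(j)-m/(300\Lambda).$$
The lemma follows from $\lambda_{B+1}\le2(\theta+A/\Lambda)$. $\square$

*Proof of Lemma 5.* We first compare $q_b$ with the recent sampling distributions. Let $a\in\{b-2,b-1\}$. Since $\lambda_{a+1}=\lambda_a$, we have $w_{a+1}=w'_a$. Moreover, $X_{a+1}-X_a=3\widehat z_{a-1}-2\widehat z_{a-2}$, and the change of $\beta$ adds at most $w_a/\Lambda$ to the loss vector. Lemma 8, Lemma 7(ii) and (2) give
$$q_{a+1}(i)\le e^7q_a(i)+1/(2T).$$
We always have $q_a\le2p_a$ and $1/(2T)\le\eta_a(i)\le p_a(i)$. Hence
$$\eta_b(i)q_b(i)\le C\eta_a(i)p_a(i)\qquad\text{for }a\in\{b-2,b-1,b\}.\tag{12}$$

Let $\zeta=L_b-X_b$, and let $q^\star=q_{w_b,\beta_b}(L_b)$ be the clairvoyant iterate. By (11) and Lemma 7(ii), $q^\star\le e^4q_b$. For any $c\in\mathbb R$,
$$D_b=\langle q_b-q^\star,\zeta-c\mathbf 1\rangle-\big[F_b(q^\star,X_b)-\Phi_b(X_b)\big]\le\frac{e^4}2\sum_i\eta_b(i)q_b(i)(\zeta(i)-c)^2,$$
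where we used Lemma 7(iii) and Young's inequality in each coordinate.

Let $\bar\zeta=(z_b-z_{b-1})+2(z_{b-1}-z_{b-2})$ be the noiseless version of $\zeta$, and choose $c=\bar\zeta(j)$. Then
$$(\zeta(i)-c)^2\le C(v_{b-1}+v_b)\mathbf 1\{i\ne j\}+C\sum_{a=b-2}^b(\widehat z_a(i)-z_a(i))^2 .$$
We bound the first part using $\eta_b(i)\le1/w_b(i)$ and the second using (12). $\square$

### A.3 The Good Event

*Proof of Lemma 3.* We treat the three inequalities in turn.

**Inequality (2).** Given the history before block $b$, the number $n$ of pulls of arm $i$ in that block is binomial, so $\mathbb E[e^n]\le\exp(2dp_b(i))$. Except with probability $e^{-\Lambda}$, we have $n\le2dp_b(i)+\Lambda$. In that case
$$\eta_b(i)\widehat z_b(i)\le2d\eta_b(i)+\frac{\Lambda\eta_b(i)}{p_b(i)}\le\frac{2d}\theta+\frac1\Lambda\le\frac2\Lambda .$$

**Inequality (3).** The conditional variance of $\widehat z_a(i)$ is at most $d/p_a(i)$. So $\bar N_a=\min\{N_a,d\}$ has conditional mean at most $d\Gamma_a$. Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $\exp(\bar N_a/d-2\Gamma_a)$ is at most 1. For fixed $b$, Markov's inequality shows that (3) holds for the $\bar N_a$ except with probability $e^{-\Lambda}$. Under (2),
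$$N_a\le\frac2\Lambda\langle p_a,\widehat z_a+z_a\rangle\le\frac{4d}\Lambda\le d,$$
so $\bar N_a=N_a$.

**Inequality (4).** Fix $b$ and $i\ne j$, and let $u=G_{bd}(i)/(60\Lambda^2)$. This is a deterministic number smaller than $T$. We may assume $u\ge\theta$, since otherwise (4) is immediate.

Let $S_t=\sum_{s\le t}(\ell_s(i)-\ell_s(j))$, and let $\widehat S_t$ be its importance-weighted estimate. Then $\widehat S_t-S_t$ is a martingale with respect to $\mathcal F_t=\sigma(I_1,\dots,I_t)$. Set $\kappa=50\Lambda u$ and $n=\lceil\Lambda\rceil$. We have
$$G_{(b-2)d}(i)\ge60\Lambda^2u-2d>n\kappa .$$
Exchanging $i$ and $j$ if necessary, there is thus a round $\bar t\le(b-2)d$ with $S_{\bar t}>n\kappa$.

Let $\rho$ be the first $t\ge0$ such that either $|\widehat S_t|>7\Lambda u$, or one of the arms $i,j$ has sampling probability below $1/u$ in round $t+1$. This is a stopping time, and $|\widehat S_t|\le8\Lambda u$ for all $t\le\rho$.

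Suppose that (2) holds for all blocks and that $w_b(i),w_b(j)<u$. We claim that $\rho\ge\bar t$.

- Step 2 gives $M_b(i),M_b(j)<6\Lambda u$, so $|\widehat S_{ad}|<6\Lambda u$ for all $a\le b-2$.
- Step 3 gives $\eta_a(i),\eta_a(j)\ge1/u$ for all $a\le b$, so both sampling probabilities are at least $1/u$.
- By (2), $\widehat S$ then moves by at most $2u/\Lambda$ within each of these blocks.

This proves the claim, and it remains to show that $\mathbb P(\rho\ge\bar t)\le e^{-\Lambda}$.

For $k=0,\dots,n$, let $t_k$ be the last $t\in\{0,\dots,\bar t\}$ with $S_t\le k\kappa$. These times are deterministic and increasing. They satisfy $S_t\ge S_{t_k}$ for $t_k\le t\le\bar t$, and $S_{t_{k+1}}-S_{t_k}\ge\kappa-1\ge49\Lambda u$. On $\{\rho\ge t_k\}$, optional stopping gives
$$16\Lambda u\ge\mathbb E\big[\widehat S_{\rho\wedge t_{k+1}}-\widehat S_{t_k}\mid\mathcal F_{t_k}\big]=\mathbb E\big[S_{\rho\wedge t_{k+1}}-S_{t_k}\mid\mathcal F_{t_k}\big]\ge49\Lambda u\;\mathbb P(\rho\ge t_{k+1}\mid\mathcal F_{t_k}).$$
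Hence $\mathbb P(\rho\ge\bar t)\le(16/49)^n\le e^{-\Lambda}$.

A union bound over blocks and arms shows that the total failure probability is at most $3KTe^{-\Lambda}\le1/T$. $\square$

### A.4 Lower Bounds

*Proof of Theorem 6.* Both constructions use the following observation. Suppose that $G_t(i)\ge2g_t(k)$, and that after round $t$ arm $j$ has loss 0 and arm $i$ has loss 1. Then for $s>t$,
$$G_s(i)\ge\max\Big\{2g_t(k),\frac{s-t}2\Big\}\ge g_t(k)+\frac{s-t}4\ge g_s(k).\tag{13}$$

**Part (a).** Arms $3,\dots,K$ always have loss 1. The losses of arms 1 and 2 are chosen in three phases.

1. For the first $4g_t(1)$ rounds, they are $(0,1/2)$.
2. In each of the next $n$ segments of $d$ rounds, they equal $(0,1/2)$ or $(1/2,0)$ throughout, according to independent fair signs $\varepsilon_1,\dots,\varepsilon_n$.
3. Let $j\in\{1,2\}$ be an arm with the smaller loss in the second phase. From then on, arm $j$ has loss 0 and the other has loss 1.

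The second phase ends by round $2nd\le t$. The arm $3-j$ has $G_s\ge\min\{s/2,2g_t(1)\}\ge g_s(1)$ for $s\le t$, and (13) covers $s>t$. Arms $3,\dots,K$ have $G_s\ge s/2$. So every realization follows $g$ and has at most $n+1$ change points.

No feedback from a segment arrives before that segment ends. The learner's expected loss in the second phase is therefore at least $nd/4$, while arm $j$ loses $nd/4-(d/4)|\sum_l\varepsilon_l|$. The fourth moment of $\sum_l\varepsilon_l$ is at most $3n^2$, so Hölder's inequality gives $\mathbb E|\sum_l\varepsilon_l|\ge\sqrt{n/3}$. The first phase contributes at least $-2g_t(1)$ to the regret, and the third at least 0. The average regret is thus at least
$$d\sqrt n\Big(\frac1{4\sqrt3}-\frac2{25}\Big)\ge\frac{d\sqrt n}{16},$$
and some realization attains this value.

**Part (b).** Let $\epsilon=u/t\le1/100$. In the base environment, arm 1 has loss 0 and all other arms have loss 1 in rounds $1,\dots,u$ and after round $t$. In rounds $u+1,\dots,t$:

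- arm 1 has loss $\frac12\mathrm{Ber}(1/2)$;
- arms $2,\dots,k+1$ have loss $\frac12\mathrm{Ber}(1/2+\epsilon)$;
- all other arms have loss 1.

All draws are independent. With $j=1$, arms $2,\dots,k+1$ have $G_s\ge\min\{s,u\}\ge g_s(k)$ for $s\le t$, and (13) covers $s>t$. The other arms have $G_s\ge s/2$. So every realization follows $g$.

Let $n_i$ be the number of pulls of arm $i$ in rounds $u+1,\dots,t$. The regret against arm 1 is at least $(\epsilon/2)\sum_{i=2}^{k+1}\mathbb E[n_i]$. If each of these expectations is at least $10^{-4}/\epsilon^2$, the first alternative holds for some realization.

Otherwise, fix $i\in\{2,\dots,k+1\}$ with $\mathbb E[n_i]<10^{-4}/\epsilon^2\le10^{-4}t$. Define a second environment by making two changes. The Bernoulli parameter of arm $i$ becomes $1/2-10\epsilon$. After round $t$, arm $i$ has loss 0 and all other arms have loss 1.

The KL divergence between the two Bernoulli distributions of arm $i$ is at most $(11\epsilon)^2/0.24\le505\epsilon^2$. By the chain rule and Pinsker's inequality, the laws of $(I_1,\dots,I_t)$ in the two environments are within total variation distance $0.16$. In the second environment, the mean of $n_i$ is therefore at most $t/2$. The regret against arm $i$ is then at least
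$$-u+5\epsilon\,(t-u-t/2)\ge u .$$

It remains to bound the regret of Algorithm 1 against arm $i$ in the second environment. At round $s$, the other $k$ arms among $1,\dots,k+1$ have separation at least $(s-t)/2$ from arm $i$. The remaining arms have separation at least $(s-u)/2$. Hence $\mathcal H_i=\widetilde O(\sqrt{kt+Ku}+K)$. The means change twice and there is no noise after round $t$, so the argument for (8) gives $V_B=\widetilde O(d^2+t)$ with probability at least $1-2T^{-3}$. Theorem 1 now gives the second alternative. $\square$
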